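# Local independence does not identify causal effects with instrumental variables

Claude

*Autonomous unpublished manuscript*

**Abstract**:

Wong identified the mean of $\partial Y/\partial X$ given an instrument $Z$ by assuming that $\partial Y/\partial X$ and $\partial X/\partial Z$ are conditionally uncorrelated, and asked what more is needed to identify the causal effect $\theta(x)$. We study bounded variables and relevant instruments, with a density of $(X,Y)$ given $Z$ that is bounded away from zero and uniformly smooth in $Z$. For scalar $X$, we strengthen the assumption to full independence of the local increments of the two structural functions. The data are compatible with this if and only if $E(Y|Z)$ is affine in $E(X|Z)$. They are then compatible with every smooth mean response curve lying strictly inside the range of $Y$. For a single instrument that shifts the density in a strictly monotone way, the same is true when every subject's treatment is required to be monotone in $Z$. For the original assumption, we prove a corresponding result in all dimensions.

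## 1) Introduction

This paper is about the limits of the instrumental variable calculus of Wong (2021a). Let

$$Y=f(X,U),\qquad X=g(Z,U), \tag{1}$$

where $X\in R^n$, $Z\in R^m$, and $Z$ is independent of $U$. We call a value of $U$ a subject. The mean response is $M(x)=Ef(x,U)$, and the causal effect $\theta(x)$ is its gradient. Write

$$X_z=g(z,U),\quad Y_z=f(X_z,U),\quad H_j=\frac{\partial f}{\partial x_j}(X_z,U),\quad K_{ij}=\frac{\partial g_j}{\partial z_i}(z,U).$$

Let $a(z)$ and $b(z)$ be the derivatives of $E(X|Z=z)$ and $E(Y|Z=z)$. Wong's key condition is

(C1) For all $z,i,j$, the variables $H_j$ and $K_{ij}$ are uncorrelated.

Under (C1), the chain rule shows that $\phi(z)=EH$ solves

$$a(z)\phi(z)=b(z). \tag{2}$$

Wong recovered $\theta$ from $\phi$ in two special models, and left open how weak an assumption suffices for this step. Three examples will show what is at stake.

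Example 1: Let $V$ be bounded and let $\Phi$ be an independent uniform angle. With $w=z+V$ and $u=w+\Phi$, define $g$ and $f$ by

$$X_z=w+\tfrac12\sin u,\qquad Y_z=w\cos u-\sin u.$$

Here $K=1+\frac12\cos u$ and $H=-w\sin u/K$. Thus $E(H|K)=0$, (C1) holds, and $\phi=0$. At a fixed treatment $x$, however, $u$ has density $(1+\frac12\cos u)/2\pi$ and $w=x-\frac12\sin u$. Hence $M(x)=x/4$ and $\theta=1/4$.

Example 2: One may hope that a stronger form of (C1) closes this gap. Call a model *locally independent* if there is $\rho>0$ such that, for every $z$, the two random functions

$$\tau\mapsto f(X_z+\tau,U)-f(X_z,U),\qquad \tau\mapsto g(z+\tau,U)-g(z,U),\qquad |\tau|\le\rho,$$

are independent. We call them the *outcome window* and the *treatment window*. Local independence makes all derivatives of $f$ at the observed point jointly independent of all derivatives of $g$. It holds in both of Wong's special models, because there the treatment window is not random. It also holds for $Y=U_1X+U_2$, $X=U_3Z+U_4$, when $U_1$ is independent of $U_3$.

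Example 3: Suppose that, given $Z=z\in[0,1]$, $X$ has density proportional to $\exp(A(2z-1)x)$ on $[0,1]$, with $A>0$. Let $Y$ be uniform on $[0,1]$ and independent of $(X,Z)$. The conditional distributions of $X$ form a complete family. For large $A$, the instrument carries nearly every subject across nearly the whole range of treatment, and the distribution of the outcome never changes. Can we conclude that $\theta$ is at least close to zero?

We show that local independence allows no such conclusion. For scalar $X$ and the regular distributions defined in section 2, it has exactly one observable consequence, which is the moment condition of linear instrumental variable regression. When that condition holds, every smooth $M$ with values strictly inside the range of $Y$ fits the data exactly. This gives a lower bound for Wong's question: no assumption implied by local independence is enough, even with completeness and with knowledge of the whole distribution of $(Y,X,Z)$.

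Several earlier works are close to ours. Wong (2021b) identified $\theta$ under completeness and the condition that $I(X_z\le x)$ is uncorrelated with $\partial f(x,U)/\partial x$ for all $x$ and $z$. That condition is not local, since it involves $f$ far from the treatment received. Other positive results restrict the form of one of the two stages (Imbens and Newey 2009; Kawakami, Kuroki and Tian 2024; Chen, Zhang and Cui 2026). Conditions related to (C1) appear in Wang and Tchetgen Tchetgen (2018) and Hartwig et al. (2023).

On the negative side, Hartwig et al. (2022) showed that a homogeneous first stage does not make the Wald ratio of a binary instrument equal to the average derivative. Hoderlein, Holzmann and Meister (2017) proved non-identification in a linear model with dependent random coefficients. Hoderlein, Holzmann, Kasy and Meister (2016) corrected the claim of Kasy (2014) that monotonicity in the instrument, with rich support, identifies $M$. Gunsilius (2021) proved the conjecture of Pearl (1995) that (1) can reproduce any distribution with continuous $X$ when $f$ and $g$ are unrestricted. In our results the data and the mean response are both prescribed, and the two stages must also be locally independent or satisfy (C1). We know of no earlier result of this kind.

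Section 2 contains the main theorem. Section 3 adds monotonicity, and section 4 treats (C1) for vector $X$. All proofs are in section 5.

## 2) The case of scalar $X$

The following conventions hold from now on. We take $Z\in[0,1]^m$ and $(X,Y)\in S=[0,1]^{n+1}$, and $|\cdot|$ is the maximum norm. In a *model*, $f$ takes values in $[0,1]$ and is defined for $x$ in a fixed neighborhood of $[0,1]^n$. Both $f$ and $g$ have first and second derivatives bounded uniformly over subjects. In the models we construct, the derivatives of each order are uniformly bounded. Treatment windows are restricted to $z+\tau\in[0,1]^m$.

A jointly measurable family of densities $p_z(x,y)$ on $S$ is *regular* if $p_z\ge c$ for some $c>0$, $p_z$ is infinitely differentiable in $z$, and $p_z$ and each of its $z$-derivatives are bounded. A model *reproduces* $p$ if $(X_z,Y_z)$ has density $p_z$ for every $z$. The marginal distribution of $Z$ plays no role. An *admissible* curve is an infinitely differentiable function $M:[0,1]^n\to(0,1)$.

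Now let $n=1$, and write $K_i=\partial_iX_z$ and $H'=\partial^2f(X_z,U)/\partial x^2$. Between (C1) and local independence lies the second order condition

(C2) For all $z$ and $i$, $H$ is uncorrelated with $K_i$ and with $\partial_i^2X_z$, and $H'$ is uncorrelated with $K_i$ and with $K_i^2$.

<u>Theorem 1</u>: Let $n=1$ and $m\ge1$. Suppose $p$ is regular and $a(z)\neq0$ for all $z$. The following are equivalent.

a) Some model satisfying (C2) reproduces $p$.

b) There are constants $\alpha,\beta$ with $E(Y|Z=z)=\alpha+\beta E(X|Z=z)$ for all $z$.

c) For every admissible $M$, some locally independent model with mean response $M$ reproduces $p$.

So carrying the calculus to second order already forces $\phi$ to be constant. Carrying it to all orders, or to whole windows, then costs nothing further, and still leaves $\theta$ unrestricted.

The theorem also gives an exact lower bound for estimation. Assume (b) and fix $x\ne x'$. Over the models in (c), $M(x')-M(x)$ takes every value in $(-1,1)$ while the data distribution stays fixed. By the triangle inequality, every estimator of this difference has worst-case expected absolute error at least $1$, at every sample size. The constant estimator $0$ attains this bound. For $\theta(x)$ the worst-case error is infinite.

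In our construction each subject waits at finitely many treatment values and, as $z$ changes, travels quickly between them. The data mostly record the waiting points, while $M$ depends on the rest of the curve. This uses the freedom, noted by Pearl (1995), to assign unrelated outcomes to different values of a continuous treatment. The main difficulty is to make the outcome window have exactly the same distribution for waiting and traveling subjects. We build $f$ as a random staircase whose expected jump counts depend linearly on its rise. Independence then reduces to one balance equation, which follows from (b).

The radius $\rho$ and the derivative bounds in these models depend on $p$ and $M$. The theorem does not exclude informative bounds on $\theta$ when numerical values for these constants are assumed. It also does not cover densities whose support moves with $z$.

## 3) The case of a monotone instrument

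Let $m=n=1$. It is common to assume that $g(z,u)$ is nondecreasing in $z$ for every subject (Imbens and Angrist 1994). This requires $X$ to increase stochastically with $z$. We assume a strict version of this property, with a matching condition near the two ends. For some $c_1\in(0,\frac12)$ and $c_2>0$, and for all $z$ and $y$,

$$\begin{aligned}
\partial_zp_z(x,y)&\le-c_2 &&\text{if } x\le c_1,\\
\partial_zP(X\le x|Z=z)&\le-c_2 &&\text{if } c_1\le x\le1-c_1,\\
\partial_zp_z(x,y)&\ge c_2 &&\text{if } x\ge1-c_1.
\end{aligned} \tag{3}$$

<u>Theorem 2</u>: Let $m=n=1$. Suppose $p$ is regular and satisfies (3) and condition (b) of Theorem 1. Then for every admissible $M$, $p$ is reproduced by a locally independent model with mean response $M$ in which $g(z,u)$ is nondecreasing in $z$ for every $u$.

<u>Example 3</u> (continued): Condition (b) holds with $\beta=0$. Since $\partial_zp_z=2A(x-E(X|Z=z))p_z$, so does (3). The data are therefore reproduced by a smooth, monotone, locally independent model with $M(x)=0.01+0.98x$, and by another with $M(x)=0.99-0.98x$. This is true however large $A$ is.

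## 4) The case of vector $X$

When $\phi$ is not constant or $n>1$, we return to the original condition (C1).

<u>Theorem 3</u>: Suppose $p$ is regular and $a(z)$ has rank $n$ for all $z$. The following are equivalent.

a) Some model satisfying (C1) reproduces $p$.

b) Equation (2) has a solution for every $z$.

c) For every admissible $M$, some model satisfying (C1) with mean response $M$ reproduces $p$.

Thus, for regular distributions, solvability of (2) is all that Wong's assumptions imply beyond the rank condition, and no number of instruments narrows the set of admissible curves. We have not determined whether "uncorrelated" can be replaced by "independent" in Theorem 3 beyond the case covered by Theorem 1.

## 5) Proofs

We build models as sums of groups of subjects. A group is a finite measure on pairs of curves $(f,g)$, and its *law at $z$* is the induced measure of $(X_z,Y_z)$. If these laws add up to $p_z$, the total mass is one. We identify measures with their densities.

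An *itinerary* consists of stops $s_l=(x_l,y_l)\in S$, $l=1,\dots,N$, and smooth thresholds $0=\Pi_0(z)<\Pi_1(z)<\dots<\Pi_N(z)=1$. Put $w_l=\Pi_l-\Pi_{l-1}$.

<u>Lemma 1</u>: Let $p\ge c$ be regular, and let $e(x,y)=y-\beta\cdot x$. There are $d\in(0,\frac14)$ and a finite measure $\nu$ on itineraries with the following properties.

i) $N\le1/d$, $w_l\ge d$, and $|x_k-x_l|\ge d$ for $k\ne l$. For each $N$, the stops have joint density at most $1/d$. Each derivative of the thresholds is uniformly bounded.

ii) $p_z=c/2+\int\sum_lw_l(z)\delta_{s_l}\,d\nu$ for all $z$.

iii) If $\int e\,p_z$ does not depend on $z$, then for every bounded measurable functional $G$,

$$\int\sum_{l<N}G(\Pi_l)\,\{e(s_{l+1})-e(s_l)\}\,d\nu=0.$$

iv) If in addition $m=n=1$ and (3) holds, then $x_1<\dots<x_N$ and the thresholds are nonincreasing.

The constant $d$ depends only on $m,n,c$, the constants in (3), and bounds on $|\beta|$, $p$ and its first two $z$-derivatives.

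Proof: Assume that $\int e\,p_z$ is constant; otherwise omit everything that concerns $e$. All constants below depend only on the listed quantities.

Fix distributions $Q_+$ and $Q_-$ of pairs $(s_1,s_2)$, with bounded densities, under which the first coordinate of $x_2-x_1$ exceeds a positive constant and $e(s_2)-e(s_1)$ has mean $\pm\frac14$. For this, take $x_2-x_1$ small, and take $y_1,y_2$ independent and uniform on suitable intervals of length $\frac12$.

*Step 1: correcting a small error.* Standardize $e$ to have mean zero and variance one under Lebesgue measure, and call the result $\tilde e$. For $s\in S$ let

$$\sigma_s(ds')=\delta_s(ds')-\{1+\tilde e(s)\tilde e(s')\}\,ds'.$$

This measure integrates $1$ and $e$ to zero. Split it as $\sigma'+\sigma''$, where $\sigma'$ is the part on which the first coordinate of $x$ is at most $\frac12$. Let $P_L$ and $P_R$ be the uniform distributions on the slabs where that coordinate is at most $\frac14$ and at least $\frac34$. Put

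$$\Lambda_s=\sigma'\otimes P_R-P_L\otimes\sigma''-\sigma'(S)\,P_L\otimes P_R.$$

The first marginal of $\Lambda_s$ minus the second is $\sigma_s$. In each pair the first coordinate increases by at least $\frac14$. The positive and negative parts of $\Lambda_s$ give the same integral to $e(s_2)-e(s_1)$. Add the same multiple of $Q_+$ or $Q_-$ to both so that this integral vanishes, and call the results $\Lambda_s^+$ and $\Lambda_s^-$. The measures $\int\Lambda_s^\pm\,ds$ have bounded densities.

Let $\lambda>0$. Let $r_z$ be smooth in $z$ with bounded derivatives, and suppose $\int r_z=\int e\,r_z=0$ and $|r_z|\le\lambda/8$. For each sign, draw $s$ from $\lambda\,ds$, draw two stops from $\Lambda_s^\pm$, and set

$$\Pi_1(z)=\tfrac12-z_1/8\pm r_z(s)/\lambda.$$

These itineraries satisfy (i) and (iii). They satisfy (iv) if also $|\partial_zr_z|\le\lambda/8$. Since $\int r_z(s)\sigma_s\,ds=r_z$, their contribution to (ii) is $r_z+\lambda k_z$. Here $k_z$ is bounded, affine in $z$ and free of $r$, and $\int k_z$ and $\int e\,k_z$ are constant.

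Fix $\lambda$ so small that $p'_z=p_z-c/2-\lambda k_z$ is at least $c/4$ and, in case (iv), satisfies (3) with $c_2$ halved. It remains to approximate $p'_z$ closely enough by itineraries that satisfy (i) and (iii) and have the same mass and the same integral of $e$. Step 1 then removes the error. By scaling, we may treat $p'_z$ as a probability density.

*Step 2: approximation in general.* Choose points $z^1,\dots,z^N$ and smooth positive weights $w_l$ with sum one, such that $\sum w_l(z)|z-z^l|$ is uniformly small. Then $\sum w_l(z)p'_{z^l}$ is uniformly close to $p'_z$.

Draw the $x_l$ independently from the $x$-marginals of $p'_{z^l}$, and condition on their being at least $d'$ apart. This changes each marginal density by a factor $1+O(d')$. Next draw the $y_l$ independently from $p'_{z^l}(y|x_l)+t_l(y-\frac12)$, where $t_l=O(d')$ restores the mean of $e(s_l)$. For small $d'$ these are densities, and the approximation is as close as we wish. All $e(s_l)$ have the same mean, which gives (iii).

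*Step 3: approximation in case (iv).* Let $z^l=l/N$ for $l=0,\dots,N$, and fix $l<N$. The function $\sigma=N(p'_{z^l}-p'_{z^{l+1}})$ is bounded by a constant $C$. It is positive for $x\le c_1$ and negative for $x\ge1-c_1$. For $t$ between these values, its integral over $\{x\le t\}$ is at least a constant $c_3>0$.

Cut the positive and negative parts $\sigma^+$ and $\sigma^-$, in order of $x$, into blocks of one common mass between $c_3/4$ and $c_3/2$. Couple corresponding blocks independently. This coupling has bounded density. It also moves every point to the right by at least $d'=c_3/(4C)$. This is clear for a destination $t>1-c_1+d'$. For any other destination $t$ it follows from

$$\sigma^+(x\le t-d')\ge\sigma^-(x\le t)+c_3/2.$$

Start a Markov chain with $s_0\sim p'_0$. At step $l$, move according to the coupling with probability $\sigma^+(s_l)/(Np'_{z^l}(s_l))$, and otherwise stay. For large $N$ this is a probability, and $s_l\sim p'_{z^l}$ for all $l$.

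Give $s_l$ the weight $\binom Nl\hat z^l(1-\hat z)^{N-l}$, where $\hat z=1/N+(1-2/N)z$. The cumulative weights are nonincreasing in $z$. By the convergence of Bernstein polynomials, the mixture and its $z$-derivative tend uniformly to those of $p'_z$, at a rate controlled by the bounds on the first two derivatives. Finally, merge repeated stops. This deletes only zero terms from (iii), and the distinct stops have a bounded joint density. ∎

**Moving along an itinerary.** We use a uniform latent variable, as in threshold models of treatment choice (Vytlacil 2002). Let $\gamma(D,t)$ be smooth in $t$, lie on the segment from $0$ to $D$, and equal $0$ for $t\le-2$ and $D$ for $t\ge2$. Let $D_l=x_{l+1}-x_l$ and $0<\varepsilon<d/4$. A *traveler* has an itinerary, an independent uniform $T\in[0,1]$, and

$$g(z)=x_1+\sum_{l<N}\gamma\big(D_l,(T-\Pi_l(z))/\varepsilon\big). \tag{4}$$

Its curve $f$ will be drawn given the stops alone. Write $[x]$ for the point mass at $(x,f(x))$. Integrating over $T$ gives the law

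$$\sum_lw_l(z)[x_l]+\varepsilon\sum_{l<N}\Big\{\int_{-2}^2[x_l+\gamma(D_l,t)]\,dt-2[x_l]-2[x_{l+1}]\Big\}. \tag{5}$$

The second term does not depend on $z$. We can therefore offset it exactly with subjects who do not move.

The next lemma uses a randomly shifted lattice, as in dithered quantization (Schuchman 1964). Let $\mu_+$ and $\mu_-$ be the uniform distributions on $[0,\frac12]$ and $[-\frac12,0]$.

<u>Lemma 2</u>: For $v,v'\in[0,1]$ there is a random sequence $v=u_0,u_1,\dots,u_{18}=v'$ in $[0,1]$, called a *connector*, whose nonzero jumps have expected counting measure

$$5(\mu_++\mu_-)+2(v'-v)(\mu_+-\mu_-).$$

If $v$ and $v'$ are random, each with density at most $C$, then for fixed $q$ and $t\in[0,1]$, the density of $(1-t)u_{q-1}+tu_q$ is at most an absolute constant times $C$.

Proof: Let $\zeta,\xi$ be independent and uniform on $[0,\frac12]$. An *excursion* is the pair of jumps $\zeta\to\zeta+\xi\to\zeta$. Go from $v$ to $\zeta$ as follows.

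1. Jump to the next point of $\{\zeta,\zeta+\frac12\}$, going up if $v<\frac12$ and down otherwise. The length of this jump is uniform on $[0,\frac12]$. It lands at $\zeta+\frac12$ with probability $2v$ in the first case and $2v-1$ in the second.
2. If it lands there, go on to $\zeta+\xi$ and then to $\zeta$.
3. If $v\ge\frac12$, add one excursion.

This takes at most five jumps, and in both cases their expected counting measure is $\mu_++4v\mu_-$.

Next make four excursions with probability $1-(v+v')/2$, decided independently. Then follow the path from $v'$ to $\zeta$ backwards, which contributes $\mu_-+4v'\mu_+$. Pad with zero jumps at $\zeta$. The three contributions add up to the stated measure.

On the first jump, the point in question is one of $v\pm t|u_1-v|$, and $|u_1-v|$ is independent of $v$. The last jump is similar. Otherwise the point is $\zeta$ plus one of a bounded number of functions of $\xi$. The density bound follows. ∎

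Proof of theorem 1:

Clearly (c) implies (a). Assume (a), and let $\psi(z)=EH'$. Differentiating under the expectation and using (C2),

$$b_i=\phi a_i,\qquad \partial_i\phi=\psi a_i,\qquad \partial_ib_i=\psi\,EK_i^2+\phi\,\partial_ia_i.$$

Comparing the last equation with the derivative of the first gives $\psi\operatorname{Var}(K_i)=0$.

At an interior point $z$, choose $i$ with $a_i\ne0$. If $\operatorname{Var}(K_i)=0$, then $K_i=a_i$ almost surely. Since second derivatives are uniformly bounded, a small change of $z_i$ would then raise almost every subject's treatment by at least a fixed positive amount. This contradicts $p\ge c$ near $x=0$. So $\psi=0$, $\phi$ is constant, and (b) follows.

Now assume (b), and let $M$ be admissible. Extend $M$ smoothly to the whole space, with bounded derivatives and values in $[c_0,1-c_0]$ for some $c_0>0$. We will choose small constants $\eta,\ell,\varepsilon,\rho$, in that order, with $\eta\le\frac14$, $4\ell<d$ and $|\beta|\ell\le\frac12$. Put $\delta=\eta\ell/6$.

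*Step 1: the staircase.* Fix stops that are at least $d$ apart. Take independent uniform variables $\Phi\in[0,1]$, $W\in[-c_0,c_0]$ and $W'\in[\frac14,\frac34]$. Let $r_k=\ell(k+\Phi)$ for integers $k$. Say that $r_k$ *hits* $x_l$ if $|r_k-x_l|\le3\delta$. Each stop is hit with probability $\eta$. Assign a level $L_k$ to $[r_k,r_{k+1})$ by these rules.

- If $x_l$ is not hit, its interval has level $y_l$.
- If $r_k$ hits $x_l$, then $L_{k-1}=W'-\beta\ell/2$ and $L_k=W'+\beta\ell/2$.
- All other levels are $L_k=M(r_k)+W$.

The rules do not conflict, because $4\ell<d$. Given the levels, draw a connector from $L_{k-1}$ to $L_k$, with jumps $\Delta_{k,q}$. We call a connector from $W'-\beta\ell/2$ to $W'+\beta\ell/2$ *standard*. Let $\Sigma$ be smooth and nondecreasing, equal to $0$ below $-\delta/100$ and to $1$ above $\delta/100$. Define

$$f(x)=L_{k-1}+\sum_{q=1}^{18}\Delta_{k,q}\,\Sigma(x-r_k-q\delta/20),\qquad r_k\le x<r_{k+1}.$$

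With probability $1-\eta$ the stop $x_l$ is not hit, and $f(x_l)=y_l$. When it is hit, $f(x_l)$ has a density $\kappa$ that does not depend on the stops. By Lemma 2, $\kappa$ is bounded by an absolute constant. So if a stop has distribution $\sigma$ with $x$-marginal $\sigma^X$, the point $(x_l,f(x_l))$ has distribution

$$\mathcal A\sigma=(1-\eta)\sigma+\eta\,\sigma^X\otimes\kappa.$$

This operator has inverse $\mathcal A^{-1}\sigma=(\sigma-\eta\,\sigma^X\otimes\kappa)/(1-\eta)$.

Put $\tilde p_z=\mathcal A^{-1}p_z$, $c^*=c/2$ and $e(x,y)=y-\beta x/(1-\eta)$. Fix $\eta\le c_0c^*/32$ so small that $\tilde p_z\ge c^*$. By (b),

$$(1-\eta)\int e\,\tilde p_z=\alpha-\eta\int y\,\kappa(y)\,dy,$$

which is constant in $z$. Apply Lemma 1 to $\tilde p$. Although $\kappa$ depends on $\ell$, the bounds on $\tilde p$ do not. Hence $d$ can be fixed before $\ell$.

*Step 2: outcome windows.* Let $\rho\le\delta/100$. Then a window of $f$ meets at most one jump, and it can meet a jump of connector $k$ only if its center is within $\delta$ of $r_k$. Let $F$ be a bounded measurable functional of windows with $F(0)=0$, and let $F_x$ be its value on the window of $f$ at $x$. With $\Psi_t(\tau)=\Sigma(t+\tau)-\Sigma(t)$,

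$$F_x=\sum_{k,q}F\big(\Delta_{k,q}\Psi_{x-r_k-q\delta/20}\big).$$

Apply Lemma 2 to the function $\Delta\mapsto\int F(\Delta\Psi_t)\,dt$. It shows that a connector from $v$ to $v'$ contributes $A_F+(v'-v)B_F$ to the expectation of $\int F_x\,dx$, for constants $A_F$ and $B_F$.

The grid has intensity $1/\ell$. So if the jumps of every connector were replaced by those of a standard one, $EF_x$ would equal $\bar F=A_F/\ell+\beta B_F$ at every $x$. Any connector seen from within $2\delta$ of a stop hits that stop, and so is standard. Therefore, given the stops,

$$EF_x=\bar F\quad\text{whenever } |x-x_l|\le2\delta. \tag{6}$$

We claim also that for any two stops $s=(x,y)$ and $s'=(x',y')$ with $x<x'$,

$$\int_{x+2\delta}^{x'-2\delta}(EF_t-\bar F)\,dt=B\,\{e(s')-e(s)\},\qquad B=(1-\eta)B_F. \tag{7}$$

To see this, compare each connector with a standard one. Those that hit $x$ or $x'$ are already standard. Those with $x+3\delta<r_k<x'-3\delta$ are seen only from inside the range of integration. The rest are not seen from it. So the integral equals

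$$B_F\,E\sum_{x+3\delta<r_k<x'-3\delta}(L_k-L_{k-1}-\beta\ell).$$

The differences telescope, and their sum has mean $(1-\eta)(y'-y)-\eta\beta\ell$. The number of terms has mean $(x'-x-6\delta)/\ell$. Since $\eta\ell=6\delta$, (7) follows.

*Step 3: travelers.* Let $J$ be smooth and convex, with $J(t)=0$ for $t\le-\delta$ and $J(t)=t$ for $t\ge\delta$. In (4), take

$$\gamma(D,t)=\operatorname{sgn}(D)\,\{J(t)-J(t-|D|)\}.$$

Draw itineraries from $\nu$ and curves from step 1. Once $\varepsilon$ is fixed, take $\rho$ so small that no threshold changes by more than $\varepsilon\delta$ over a distance $\rho$.

Fix $z$ and a bounded measurable functional $G$ of the treatment window. Define the *defect* of a group to be the integral of $G\cdot(F_{X_z}-\bar F)$ over it. If the total defect is always zero, then $E(GF_{X_z})=\bar F\,EG$, and the model is locally independent.

Say that a traveler is *cruising* on leg $l$ if $t=(T-\Pi_l(z))/\varepsilon$ lies in $(2\delta,|D_l|-2\delta)$. A traveler who is not cruising is within $2\delta$ of a stop, and contributes no defect by (6). A cruising traveler is at $x_l+\operatorname{sgn}(D_l)\,t$, with treatment window

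$$\tau\mapsto-\operatorname{sgn}(D_l)\,\{\Pi_l(z+\tau)-\Pi_l(z)\}/\varepsilon.$$

This window does not depend on $t$. Write $G_+(\Pi_l)$ or $G_-(\Pi_l)$ for the value of $G$ on it, according to the sign of $D_l$. Define a finite signed measure on threshold functions by

$$\vartheta(C)=\int\sum_{l<N}I(\Pi_l\in C,\ D_l>0)\,\{e(s_{l+1})-e(s_l)\}\,d\nu.$$

By Lemma 1(iii), we get the same measure from the legs with $D_l<0$ and the differences $e(s_l)-e(s_{l+1})$. By (7), the travelers therefore have defect

$$\varepsilon B\int(G_++G_-)\,d\vartheta. \tag{8}$$

*Step 4: removing the defect.* A *shuttle* has two stops with $D=x_2-x_1\ge d$, a curve from step 1, and a threshold function $\Pi$. Let $\Gamma$ have period $8$ and equal $\gamma(D,t)+\gamma(-D,t-4)$ on $[-2,6]$. With an independent $T$ uniform on $[0,8]$, put

$$g(z)=x_1+\Gamma(T-\Pi(z)/\varepsilon).$$

The law of a shuttle does not depend on $z$. It cruises once in each direction per period. By (6) and (7), its defect per unit mass is

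$$\tfrac18B\,\{G_+(\Pi)+G_-(\Pi)\}\,\{e(s_2)-e(s_1)\}.$$

Let $\vartheta^\pm$ be the positive and negative parts of $\vartheta$, and let $Q_\pm$ be as in the proof of Lemma 1. Add shuttles whose threshold and stops have the measure

$$32\varepsilon\,(\vartheta^+\otimes Q_-+\vartheta^-\otimes Q_+).$$

Their defect cancels (8), for all $z$, $F$ and $G$ at once.

*Step 5: matching the data.* By (5) and Lemma 1(ii), the travelers and shuttles together have law $p_z-\mathcal A(c^*/2)+\varepsilon\Xi$, where the signed measure $\Xi$ depends on neither $z$ nor $\varepsilon$.

We check that $\Xi$ has a bounded density. The stops have bounded joint densities, so it suffices to give them Lebesgue measure on the set where they are $d$ apart. Given the $x_l$ and the grid, every level has a bounded density. By Lemma 2, so does $f(x)$, uniformly in $x$. For the $x$-coordinate, suppose $D_l>0$; the other sign is symmetric. The point $x_l+\gamma(D_l,t)$ equals $x_l+J(t)$ for $t\le D_l-\delta$. Otherwise it equals $x_{l+1}+t'-J(t')$, with $t'=t-D_l$. For fixed $t$ or $t'$, each expression is a translate of a uniform variable, and these parameters range over bounded intervals. This proves the bound.

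For small $\varepsilon$, therefore, $p^*=c^*/2-\varepsilon\mathcal A^{-1}\Xi$ lies between $c^*/4$ and $c^*$. Add *resting* subjects with one stop drawn from $p^*$, with $g\equiv x_1$, and with

$$f(x)=\chi(x-x_1)f_0(x)+\{1-\chi(x-x_1)\}M^*(x). \tag{9}$$

Here $f_0$ is the staircase for that stop, and $M^*$ is a function to be chosen. The cutoff $\chi$ is smooth, takes values in $[0,1]$, equals $1$ for $|x|\le\ell$, and vanishes for $|x|\ge2\ell$. These subjects have law $\mathcal Ap^*$, and by (6) they have no defect. Whatever $M^*$ is, the model now reproduces $p$ and is locally independent.

*Step 6: matching the mean response.* Let $E_0(x)$ be the value of $Ef(x,U)-M(x)$ when $M^*=M$. For general $M^*$,

$$Ef(x,U)-M(x)=E_0(x)+\pi(x)\{M^*(x)-M(x)\},\qquad \pi(x)=\int\{1-\chi(x-x_1)\}\,p^*.$$

The shuttles have mass $O(\varepsilon)$. The other subjects with a stop within $3\ell$ of $x$ have mass $O(\ell)$. For the remaining travelers, $f(x)=M(x)+W+O(\ell)$ unless $x$ is within $\delta$ of the grid. That event is independent of $W$ and has probability less than $\eta$. Hence

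$$|E_0|\le\eta+O(\ell)+O(\varepsilon),$$

where the constant in $O(\ell)$ depends only on $d$ and $M$. Choose $\ell$ and then $\varepsilon$ so that $|E_0|\le2\eta$ and $\pi\ge c^*/8$. Then $M^*=M-E_0/\pi$ has values in $[0,1]$ and bounded derivatives of each order. With this choice the mean response is $M$. ∎

Proof of theorem 2:

Repeat the construction with $\eta$ so small that $\tilde p$ satisfies (3) with $c_2$ halved. Lemma 1(iv) then applies. All $D_l$ are positive, so $\vartheta=0$ by Lemma 1(iii), and there are no shuttles. Since $\gamma(D,t)$ is nondecreasing in $t$ for $D>0$ and the thresholds are nonincreasing, (4) is nondecreasing in $z$. Resting subjects have constant $g$. ∎

Proof of theorem 3:

Condition (c) implies (a), and (a) implies (b) by (2). Assume (b). The solution $\phi=(a^Ta)^{-1}a^Tb$ is smooth. Extend $M$ and define $W$ and $\chi$ as before. Apply Lemma 1(i) and (ii) to $p$, and take $4\ell<d$.

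*Step 1: travelers.* In (4), let $\gamma(D,t)$ be $D$ times a fixed smooth step function of $t$. Take

$$f(x)=\sum_l\chi(x-x_l)\,y_l+\Big\{1-\sum_l\chi(x-x_l)\Big\}\{M(x)+W\}. \tag{10}$$

For Lebesgue distributed stops, a point on a leg is a convex combination of two independent uniform points. Given the $x_l$, $f(x)$ is a convex combination of at most two independent variables with bounded densities. So the second term of (5) has density $O(\varepsilon)$.

Formula (5) remains valid with $\nabla f(x)$ in place of $[x]$. Since $\nabla f$ vanishes at the stops, the travelers contribute a constant to $EH$.

*Step 2: the mean of $H$.* For each $j$, add travelers of mass $\varepsilon$ with two stops and threshold $\frac12+u_j(z)$. Let $(x_1,x_2)$ be exchangeable, with bounded density and $|x_1-x_2|\ge\frac14$. Let $y_1,y_2$ be independent and uniform on $[\frac14,\frac34]$. In (10), replace $y_1$ and $y_2$ by

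$$y_1+\tfrac14\sin\big(\varepsilon^{-2}(x-x_1)_j\big),\qquad y_2-\tfrac14\sin\big(\varepsilon^{-2}(x-x_2)_j\big).$$

By (5) and exchangeability, the law of this group does not depend on $z$. As in step 1, it has density $O(\varepsilon)$. Again by (5), all groups so far contribute $u(z)/(2\varepsilon)+h_0$ to $EH$, where $h_0=O(1)$ depends on neither $z$ nor $u$. Set $u=2\varepsilon(\phi-h_0)$. For small $\varepsilon$ we have $|u|\le\frac14$, and the contribution is $\phi$.

*Step 3: the products $H_jK_{ij}$ for $j\ge2$.* Let $\Theta_{ij}(z)$ be $\phi_ja_{ij}$ minus the contribution so far to $E(H_jK_{ij})$. For each $i$ and each $j\ge2$, add the following group of mass $\varepsilon$.

Draw $(x_0,y_0)$ uniformly from $[\frac14,\frac34]^{n+1}$. Independently draw a uniform point on the unit sphere in $R^3$, and rotate it about the third axis by the angle $\omega z_i$. Call the result $(v_1,v_2,v_3)$, so that $\partial_iv_2=\omega v_1$. For a smooth function $t(z)$ with $|t|\le\frac12$, let $\xi=tv_1+\sqrt{1-t^2}\,v_3$. With $\mathbf e_j$ the coordinate vectors, put

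$$g(z)=x_0+(\xi\,\mathbf e_1+v_2\,\mathbf e_j)/4,\qquad f(x)=y_0+(x-x_0)_1(x-x_0)_j/4.$$

For every $z$, $\xi$ and $v_2$ are two orthonormal coordinates of a uniform point on the sphere. So the law of the group does not depend on $z$, has density $O(\varepsilon)$, and gives $H$ mean zero. Among the moments $E(H_{j'}K_{i'j'})$ with $j'\ge2$, the group changes only the one with indices $(i,j)$, and changes it by $\varepsilon\omega t(z)/192$. Take $t=192\,\Theta_{ij}/(\varepsilon\omega)$, with $\omega$ large enough that $|t|\le\frac12$.

*Step 4: completion.* The groups so far have law $p_z-p^*$, where $p^*=c/2+O(\varepsilon)$ does not depend on $z$. Add resting subjects from $p^*$, using (9) with $f_0\equiv y_1$. They have $H=K=0$. Now $E_0=O(\ell)+O(\varepsilon)$, so for small $\ell$ and then small $\varepsilon$ we can choose $M^*$ as in the proof of Theorem 1.

The model reproduces $p$ and has mean response $M$. It has $EH=\phi$, $EK=a$, and $E(H_jK_{ij})=\phi_ja_{ij}$ for $j\ge2$. By the chain rule and (2),

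$$\sum_jE(H_jK_{ij})=b_i=\sum_j\phi_ja_{ij},$$

so the same equality holds for $j=1$. This is (C1). ∎
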